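# KERNEL ESTIMATION FOR QUANTILE CURVES FROM PATHWISE DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pathwise derivatives are commonly used to estimate a quantile sensitivity at one parameter value. We ask how much they help to estimate the quantile itself across a parameter interval, from $n$ independent runs scattered over it. We propose a kernel estimator in which the bandwidth of each run is its distance from the target. Suppose that sample paths are Lipschitz, that the output density and a density-weighted conditional moment of the derivative are bounded, and that the distribution function is not flat at the quantile. Then the mean square error at interior points is $O(\log n/n)$, whereas without the derivatives the worst-case error is at least of order $n^{-2/3}$. Under a further continuity condition the estimator is asymptotically normal. If the derivative has positive conditional variance, a Cauchy kernel centered at the quantile sensitivity attains a local minimax lower bound, including its constant. With $d\ge2$ parameters and a $\beta$-smooth distribution function, the minimax mean square error has order $n^{-2\beta/(2\beta+d-1)}$.

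## 1 INTRODUCTION

Let $L(\theta)$ be the output of a simulation with parameter $\theta$, and let $q_\alpha(\theta)$ be its $\alpha$-quantile. A decision maker often needs the whole curve $\theta\mapsto q_\alpha(\theta)$. A risk manager may want the value-at-risk as a function of a position, and a service manager may want a response-time quantile as a function of capacity. The simulation budget must then be spread over many values of $\theta$.

Many simulations also return the pathwise derivative $D(\theta)=L'(\theta)$ at little cost. Hong (2009) expresses the quantile sensitivity as $E[D(\theta)\mid L(\theta)=q_\alpha(\theta)]$. Liu and Hong (2007, 2009) estimate this conditional expectation by the kernel method, using runs at a single $\theta$, and obtain the rate $n^{-2/5}$ under smoothness conditions. Conditional Monte Carlo (Fu, Hong, and Hu 2009) and generalized likelihood ratios (Peng et al. 2018) can be faster, but they need more from the model than the pair $(L,D)$.

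Quantile curves are usually fitted by quantile regression or kriging. Hong et al. (2023) analyze linear quantile regression metamodels. Without a parametric form, the classical mean square error for a $\beta$-smooth function of $d$ parameters is $n^{-2\beta/(2\beta+d)}$ (Stone 1980, Chaudhuri 1991). Chen and Kim (2016) add gradient estimates to kriging metamodels of value-at-risk. For a *mean* response, derivative data are known to improve the rate. They can reduce the effective dimension (Hall and Yatchew 2007), and they give the rate $\log n/n$ in a two-dimensional tensor-product model (Dai 2022). These rate results need nearly unbiased observations of the derivative of the target. A run does not supply such an observation for a quantile. Nor does it for a probability, since the pathwise derivative of $1\{L(\theta)\le x\}$ is zero w.p.1.

In this paper we determine what pathwise derivatives are worth for quantile curves, when the runs are independent and the design is chosen in advance. For a scalar parameter, under the Lipschitz, boundedness and non-flatness conditions of Section 2, one set of $n$ runs estimates the quantile at every interior $\theta$ with mean square error $O(\log n/n)$. This is within a logarithm of what one gets by spending all $n$ runs at that $\theta$. Under a continuity condition, the best possible constant is

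$$
v^*(\theta)=\frac{\sqrt{g_0g_2-g_1^2}}{4\pi\,p(\theta)\,g_0^2},\tag{1}
$$

whenever this number is positive. Here $p$ is the design density, and $g_j$ is the density of $L(\theta)$ at the quantile times the $j$-th conditional moment of $D(\theta)$ there. These are the three quantities in the asymptotic variance of the Liu–Hong estimator. We also show that no finite smoothness of the distribution function removes the logarithm, and we find the minimax rate for several parameters. To our knowledge these results are new.

The estimator rests on a geometric observation. A sample path passes above or below the point $(\theta,x)$ according to the sign of the angle that it sweeps around that point. The angle is an integral along the path, and one run at a random parameter value samples its integrand. This is Gauss's winding-number formula, which is used for inside–outside tests in computer graphics (Jacobson, Kavan, and Sorkine-Hornung 2013). The density estimators of Malliavin and Thalmaier (2006) and Kohatsu-Higa and Yasuda (2009) use a related singular integral.

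Section 2 states the problem and defines the estimator. Section 3 proves the upper and lower bounds. Section 4 treats the choice of kernel and design and gives confidence intervals. Section 5 works out two examples, and Section 6 concludes.

## 2 BACKGROUND

Let $\Theta=(0,1)$. Fix $\alpha\in(0,1)$ and $\eta\in(0,1/4)$, and let $\Theta_0=[2\eta,1-2\eta]$. We write $\theta\in\Theta_0$ for the target and $\tau\in\Theta$ for a generic parameter value. Let $F(\tau,x)=\Pr\{L(\tau)\le x\}$ and $q=q_\alpha(\theta)$.

The design points $\theta_1,\dots,\theta_n$ are i.i.d. with a known density $p$, which is continuous and positive on $\Theta$. At $\theta_i$ we make one run, independently of all else, and observe a copy $(L_i,D_i)$ of $(L(\theta_i),D(\theta_i))$.

**Assumption 1.** *The sample paths of $L$ are locally Lipschitz w.p.1. For each $\tau$, the derivative $D(\tau)$ exists w.p.1.*

**Assumption 2.** *Each $L(\tau)$ has a density $g_0(\tau,\cdot)$. There are $\gamma\in(0,1]$ and $B<\infty$ such that, for all $\tau$ and $x$,*
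$$
g_0(\tau,x)\,E\big[1+|D(\tau)|^{2+\gamma}\,\big|\,L(\tau)=x\big]\le B .
$$

**Assumption 3.** *There are a known interval $[a_1,a_2]$ containing $q$ and a constant $c>0$ such that $|F(\theta,x)-\alpha|\ge c|x-q|$ on $[a_1,a_2]$.*

For $j=1,2$, let $g_j(\tau,x)=g_0(\tau,x)E[D(\tau)^j\mid L(\tau)=x]$.

**Remark 1.** The paths may have kinks, the $g_j$ may be discontinuous, and $(L,D)$ need not have a joint density. Assumption 3 holds if $g_0(\theta,\cdot)\ge c$ on $[a_1,a_2]$.

A *kernel* in this paper is a continuous probability density $K$ with
$$
K(t)\le C_K/(1+t^2).\tag{2}
$$
It need not be symmetric. Let $\mathcal K$ be its distribution function, and let $Z$ be an independent random variable with density $K$. Fix an even $C^1$ function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\eta/2,\eta/2]$ and vanishes outside $(-\eta,\eta)$. For $\tau\ne\theta$, define
$$
u=\theta-\tau,\qquad T=\frac{x-L(\tau)}{u},
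$$
$$
\psi(\tau,x)=\chi(u)\,\frac{T-D(\tau)}{u}\,K(T)-\chi'(u)\big[\mathcal K(T)-1\{u<0\}\big].\tag{3}
$$
Thus $T$ is the slope of the chord from $(\tau,L(\tau))$ to $(\theta,x)$. The first term of (3) compares this slope with the slope of the path, using a kernel weight of bandwidth $|u|$. The second term is bounded.

Let $\psi_i(x)$ be (3) evaluated on the $i$-th run. For $0<r\le\eta/2$, our estimators are
$$
\hat F_n(x)=\frac1n\sum_{i=1}^n\xi_i(x),\qquad \xi_i(x)=\frac{\psi_i(x)\,1\{|\theta-\theta_i|>r\}}{2p(\theta_i)},
$$
$$
\hat q_n=a_1+\int_{a_1}^{a_2}1\{\hat F_n(x)<\alpha\}\,dx.\tag{4}
$$
The function $\hat F_n$ need not be monotone, and (4) inverts it by the rearrangement of Chernozhukov, Fernández-Val, and Galichon (2010).

Throughout, $C$ is a constant that may change from line to line. It depends only on $p,\eta,\chi,C_K$ and the constants in the assumptions, unless other fixed quantities are being considered. Two preliminary results will be used repeatedly.

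**Lemma 1.** *Under Assumptions 1 and 2, for every $x$,*
$$
E\hat F_n(x)=\tfrac12E\big[F(\theta-r,x-rZ)+F(\theta+r,x+rZ)\big].\tag{5}
$$
*Moreover,*
$$
|E\hat F_n(x)-F(\theta,x)|\le Cr\log\frac1r,\qquad E\xi_1(x)^2\le C\log\frac1r,\qquad E|\xi_1(x)|^{2+\gamma}\le Cr^{-\gamma}.\tag{6}
$$

*Proof.* Let $2\le k\le2+\gamma$. Substituting $L(\tau)=x-ut$ and using Assumption 2 and (2), we get
$$
E\big|(T-D(\tau))K(T)\big|^k\le CB|u|\int(1+|t|^k)K(t)^k\,dt\le C|u|.\tag{7}
$$
Hence $E|\xi_1(x)|^k\le C+C\int_r^\eta u^{1-k}du$. This gives the two moment bounds and justifies Fubini's theorem below.

Along a sample path, $dT/d\tau=(T-D(\tau))/u$ almost everywhere. Therefore
$$
\psi(\tau,x)=\frac{d}{d\tau}\Big\{\chi(u)\big[\mathcal K(T)-1\{u<0\}\big]\Big\}.
$$
Integrating on each side of $\theta$ gives
$$
\int_{|u|>r}\psi(\tau,x)\,d\tau=\mathcal K\Big(\frac{x-L(\theta-r)}{r}\Big)+1-\mathcal K\Big(\frac{L(\theta+r)-x}{r}\Big).
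$$
Taking expectations proves (5).

Next, let $\phi$ be smooth and decrease from 1 to 0 over a bounded interval. Then
$$
|E\phi(L(\tau_2))-E\phi(L(\tau_1))|\le\int_{\tau_1}^{\tau_2}E|\phi'(L(\tau))D(\tau)|\,d\tau\le B(\tau_2-\tau_1).
$$
Letting $\phi$ tend to the indicator of a half-line shows that $F$ is $B$-Lipschitz in $\tau$. It is also $B$-Lipschitz in $x$. So the bias is at most $E\min\{1,Br(1+|Z|)\}$, which is at most $Cr\log(1/r)$ by (2). ∎

**Remark 2.** If $\int|t|K(t)\,dt<\infty$, then (7) also holds for $k=1$, and we may take $r=0$. The resulting estimator is exactly unbiased for $F(\theta,x)$, although no run is made at $\theta$. The cutoff $r$ serves only to make the variance finite.

**Lemma 2.** *Suppose that Assumption 3 holds. Let $\hat F$ be a random function with $E|\hat F(x)-F(\theta,x)|^{2+\gamma}\le\epsilon^{2+\gamma}$ on $[a_1,a_2]$, and define $\hat q$ from $\hat F$ by (4). Then $E|\hat q-q|^k\le C_k\epsilon^k$ for $1\le k<2+\gamma$.*

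*Proof.* Let $S$ be the set of $x\in[a_1,a_2]$ at which $1\{\hat F(x)<\alpha\}\ne1\{x<q\}$. Then $|\hat q-q|$ is at most the Lebesgue measure $|S|$. On $S$ we have $|\hat F(x)-F(\theta,x)|\ge c|x-q|$, so
$$
\Pr\{x\in S\}\le\min\big\{1,(\epsilon/(c|x-q|))^{2+\gamma}\big\}.\tag{8}
$$
Among sets of a given measure, an interval centered at $q$ minimizes $\int_S|x-q|^{k-1}dx$. Hence $|S|^k\le k2^{k-1}\int_S|x-q|^{k-1}dx$. Take expectations and use (8). ∎

## 3 ASYMPTOTIC PROPERTIES OF THE ESTIMATOR

We first find the rate and the limit distribution of $\hat q_n$, and then show that neither can be improved. Unless stated otherwise, we take
$$
r=r_n=\frac1{\sqrt n\,\log n},\qquad\text{and write}\qquad\epsilon_n=\sqrt{\frac{\log n}{n}},\quad \Delta_n(x)=\hat F_n(x)-F(\theta,x).
$$

### 3.1 Rate of Convergence

**Theorem 1.** *Under Assumptions 1–3, $E(\hat q_n-q)^2\le C\log n/n$ for all large $n$. The bound is uniform over all models and all $\theta\in\Theta_0$ that satisfy the assumptions with the same constants.*

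*Proof.* Rosenthal's (1970) inequality states that, for i.i.d. centered variables $X_i$ and $k\ge2$,
$$
E\Big|\frac1n\sum_{i=1}^n X_i\Big|^k\le C_k\big\{(EX_1^2/n)^{k/2}+n^{1-k}E|X_1|^k\big\}.
$$
By (6), the bias is $O(n^{-1/2})=o(\epsilon_n)$, we have $E\xi_1^2/n\le C\epsilon_n^2$, and
$$
n^{-1-\gamma}E|\xi_1(x)|^{2+\gamma}\le C\epsilon_n^{2+\gamma}(\log n)^{\gamma/2-1}=o(\epsilon_n^{2+\gamma}).\tag{9}
$$
Therefore
$$
\sup_xE|\Delta_n(x)|^{2+\gamma}\le C\epsilon_n^{2+\gamma},\tag{10}
$$
and Lemma 2 applies. ∎

### 3.2 Asymptotic Normality

We first prove a central limit theorem for $\Delta_n(q)$. We then show that $\Delta_n$ is nearly constant within distance $\epsilon_n$ of $q$, which allows us to invert it. For comparison with the lower bound, we let the model depend on $n$, with the constants in Assumptions 1–3 held fixed.

**Assumption 4.** *The quantile $q$ stays in a compact subset of $(a_1,a_2)$. There are numbers $\bar g_0>0,\bar g_1,\bar g_2$ such that $g_j(\tau,q+y)\to\bar g_j$ as $(n,\tau,y)\to(\infty,\theta,0)$, for $j=0,1,2$.*

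For a fixed model, this is continuity of $g_0,g_1,g_2$ at $(\theta,q)$. Let
$$
m=\frac{\bar g_1}{\bar g_0},\qquad s^2=\frac{\bar g_0\bar g_2-\bar g_1^2}{\bar g_0^2},\qquad J(K)=\int\big[(t-m)^2+s^2\big]K(t)^2\,dt .
$$
For a fixed model, $m$ and $s^2$ are the mean and variance of $D(\theta)$ given $L(\theta)=q$. In particular, $m$ is the conditional expectation that Liu and Hong (2007) estimate.

**Theorem 2.** *Suppose that Assumptions 1–4 hold. Let $\hat q_n$ use kernels $K_n$ that satisfy (2) with a common constant and converge pointwise to a kernel $K$. Then*
$$
\sqrt{\frac n{\log n}}\,(\hat q_n-q)\Rightarrow N(0,v(K)),\qquad v(K)=\frac{J(K)}{4p(\theta)\bar g_0},
$$
*and $(n/\log n)\,E(\hat q_n-q)^2\to v(K)$.*

*Proof.* **Step 1.** At $x=q$, the first term of (3) has second moment $\chi(u)^2A_n(u)/|u|$, where
$$
A_n(u)=\int\big(t^2g_0-2tg_1+g_2\big)(\theta-u,\,q-ut)\,K_n(t)^2\,dt .
$$
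The integrand is bounded by $C/(1+t^2)$. So $A_n$ is bounded, and $A_n(u)\to\bar g_0J(K)$ as $(n,u)\to(\infty,0)$. The second term of (3) and the mean of $\xi_1(q)$ are bounded. Since $\int_{r_n<|u|<\eta}du/|u|\sim\log n$, we obtain
$$
\frac{\operatorname{Var}\xi_1(q)}{\log n}\to\frac{\bar g_0J(K)}{4p(\theta)}>0 .
$$
The bias is $o(\epsilon_n)$, and (9) is Lyapunov's condition. Hence
$$
W_n:=\Delta_n(q)/\epsilon_n\Rightarrow N\big(0,\bar g_0^2v(K)\big).
$$

**Step 2.** Let $\tilde K_n(t)=tK_n(t)$, and define
$$
w(z)=\sup_n\ \sup_{|y|\le z}\Big\{\|K_n(\cdot+y)-K_n\|_2^2+\|\tilde K_n(\cdot+y)-\tilde K_n\|_2^2\Big\}.
$$
Both $K_n$ and $\tilde K_n$ converge in $L^2$ by dominated convergence. So $w$ is bounded, and $w(z)\to0$ as $z\to0$.

Fix $h\in\mathbb R$. Replacing $q$ by $q+h\epsilon_n$ shifts $T$ by $h\epsilon_n/u$. The substitution used in (7) gives
$$
E\big[\xi_1(q+h\epsilon_n)-\xi_1(q)\big]^2\le C+C\int_{r_n}^{\eta}w\Big(\frac{|h|\epsilon_n}{u}\Big)\frac{du}{u}.
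$$
The range $u\le\epsilon_n\log n$ contributes $O(\log\log n)$. The rest contributes at most $Cw(|h|/\log n)\log n=o(\log n)$. Together with the bias bound and Assumption 4, this yields
$$
\frac{\hat F_n(q+h\epsilon_n)-\alpha}{\epsilon_n}=\bar g_0h+W_n+o_P(1).\tag{11}
$$

**Step 3.** We have
$$
\frac{\hat q_n-q}{\epsilon_n}=\int\big[1\{\hat F_n(q+h\epsilon_n)<\alpha\}-1\{h<0\}\big]\,1\{q+h\epsilon_n\in[a_1,a_2]\}\,dh,
$$
$$
-\frac{W_n}{\bar g_0}=\int\big[1\{\bar g_0h+W_n<0\}-1\{h<0\}\big]\,dh .
$$
For each $h$, the two integrands differ with probability tending to zero, by (11) and the continuity of the limit law of $W_n$. By (8) and (10), each integrand is nonzero with probability at most $C\min\{1,h^{-2}\}$. Dominated convergence gives
$$
E\big|(\hat q_n-q)/\epsilon_n+W_n/\bar g_0\big|\to0,
$$
which proves the limit law. Lemma 2 with $k=2+\gamma/2$ gives uniform integrability of the squares, and hence convergence of the mean square error. ∎

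Suppose that $s>0$. By the Cauchy–Schwarz inequality,
$$
1=\Big(\int K\Big)^2\le J(K)\int\frac{dt}{(t-m)^2+s^2}=\frac{\pi J(K)}{s}.
$$
Equality holds exactly for the Cauchy kernel
$$
K^*(t)=\frac{s}{\pi\,[(t-m)^2+s^2]}.\tag{12}
$$
Its asymptotic variance is $v(K^*)=s/(4\pi p(\theta)\bar g_0)$, which is the number $v^*$ in (1).

### 3.3 Efficiency

We now show that $v^*$ is the best constant among all estimators. The idea is to add to $F$ a logarithmic bump in the $(\tau,x)$-plane, and to realize the new distributions by sample paths whose derivatives reveal as little as possible.

**Theorem 3.** *Let $g>0$, and let $\nu$ be a distribution with bounded support, mean $m$ and variance $s^2>0$. For each $\theta\in\Theta_0$ and all large $n$, there is a family $\mathcal M_n(\theta)$ of models satisfying Assumptions 1–3 with common constants. For fixed $\theta$, every sequence of models from these families satisfies Assumption 4 with $\bar g_j=g\int v^j\nu(dv)$. Moreover:*

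*(a) With the infimum taken over all estimators $\tilde q$,*
$$
\liminf_{n\to\infty}\frac n{\log n}\inf_{\tilde q}\sup_{\mathcal M_n(\theta)}E(\tilde q-q)^2\ge\frac{s}{4\pi p(\theta)g}.
$$

*(b) If the design points are arbitrary deterministic points, the same bound holds with $1/|\Theta_0|$ in place of $p(\theta)$, at some $\theta\in\Theta_0$ that depends on $n$ and the design.*

By Theorem 2, the estimator with kernel (12) attains the bound in (a).

*Proof.* **Step 1: the distributions.** Let $I=[-\alpha/g,(1-\alpha)/g]$. Start from the model $L(\tau)=X+(\tau-\theta)V$, where $X$ is uniform on $I$ and $V\sim\nu$ is independent of $X$. With respect to $dx\,\nu(dv)$, the pair $(L(\tau),D(\tau))$ has density
$$
f_0(\tau,x,v)=g\,1\{x-(\tau-\theta)v\in I\}.
$$
Introduce the coordinates $a=\tau-\theta$ and $z=(x-ma)/s$, and put $R=(a^2+z^2)^{1/2}$. Let
$$
R_n=\frac1{\log n},\qquad R_n'=\frac{\log n}{\sqrt n},\qquad\Lambda_n=\log\frac{R_n}{R_n'}\sim\frac{\log n}2,\qquad t_n=\frac{(\log n)^{3/4}}{\sqrt n}.
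$$
Choose a smooth $H_n$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, with $0\le H_n'\le1+1/n$. Define
$$
U(\tau,x)=H_n\Big(\frac{\log(R_n/R)}{\Lambda_n}\Big),\qquad
\Psi(\tau,x,v)=U_x-\frac{v-m}{s^2}\,(U_\tau+mU_x),
$$
where subscripts $x$ and $\tau$ denote partial derivatives. The function $U$ is smooth, equals 1 for $R\le R_n'$, and vanishes for $R\ge R_n$. Also,
$$
\int\Psi\,d\nu=U_x,\qquad\int v\Psi\,d\nu=-U_\tau.\tag{13}
$$
For $|t|\le t_n$, let $f_t=f_0+t\Psi$. For large $n$ we have $f_0=g$ on the support of $\Psi$, and
$$
|t\Psi|\le \frac{Ct_n}{R_n'\Lambda_n}\to0.\tag{14}
$$
So $f_t(\tau,\cdot,\cdot)$ is a probability density for every $\tau$.

**Step 2: the sample paths.** Let $Q=t(\partial_\tau+v\partial_x)\Psi$, with positive and negative parts $Q^+$ and $Q^-$. By (13), $\int Q\,d\nu=0$.

Define a Markov process $(L,D)$ in the variable $\tau$, starting from $f_0(0,\cdot,\cdot)$. Between jumps, $D$ is constant and $L'=D$. On the support of $Q$, the slope $D$ jumps at rate $Q^-/f_t$ to a new value drawn from the law proportional to $Q^+(\tau,L,v')\,\nu(dv')$. Elsewhere there are no jumps. For each $n$ the rates are bounded, so the paths of $L$ are piecewise linear with slopes in the support of $\nu$. A jump at any given $\tau$ has probability zero. Thus Assumption 1 holds.

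The law $\mu_\tau$ of $(L(\tau),D(\tau))$ solves
$$
\mu_\tau=S_\tau\mu_0+\int_0^\tau S_{\tau-\sigma}G_\sigma\mu_\sigma\,d\sigma.\tag{15}
$$
Here $S_\sigma$ is the push-forward by $(x,v)\mapsto(x+\sigma v,v)$, and $G_\sigma$ is the gain minus the loss due to jumps. The operators $G_\sigma$ are uniformly bounded in total variation, so Gronwall's inequality shows that (15) has only one bounded solution.

For the density $f_t$, the loss is $Q^-$. The gain is $Q^+$, because $\int Q^-d\nu=\int Q^+d\nu$. Hence $G_\sigma f_t=Q$. Since $f_0$ is transported by $S$ and $(\partial_\tau+v\partial_x)(t\Psi)=Q$, the density $f_t$ solves (15). It is therefore the density of $(L(\tau),D(\tau))$.

Let $\mathcal M_n(\theta)$ consist of these models for $|t|\le t_n$. By (14), they satisfy Assumptions 2–4 with $[a_1,a_2]=I$. By (13), $F(\theta,x)=\alpha+gx+tU(\theta,x)$ on $I$. Since $t_n=o(R_n')$, the quantile is $q=-t/g$ for large $n$.

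**Step 3: the information.** By (14), the Fisher information about $t$ in a run at $\tau=\theta+a$ is $(1+o(1))\,i_n(a)$, uniformly in $t$ and $a$, where
$$
i_n(a)=\frac1g\iint\Psi^2\,d\nu\,dx=\frac1{gs}\int(U_a^2+U_z^2)\,dz .
$$
Polar coordinates give
$$
\int i_n(a)\,da=\frac{2\pi}{gs\Lambda_n}\int_0^1H_n'(y)^2\,dy\sim\frac{4\pi}{gs\log n}.\tag{16}
$$
We use the van Trees inequality (Gill and Levit 1995). For a smooth one-parameter family and a smooth prior density vanishing at its endpoints, it bounds the Bayes mean square error of $t$ below by the reciprocal of the mean Fisher information plus the information of the prior. The prior $t_n^{-1}\cos^2(\pi t/(2t_n))$ has information $\pi^2/t_n^2=o(n/\log n)$.

In case (a), $i_n$ vanishes for $|a|>R_n$, so the sample has information $(1+o(1))\,np(\theta)\int i_n$. Using (16) and $q=-t/g$ gives the bound.

In case (b), the information is $(1+o(1))\sum_i i_n(\theta_i-\theta)$. The average of this sum over $\theta\in\Theta_0$ is at most $n|\Theta_0|^{-1}\int i_n$. Choose a $\theta$ at which the sum does not exceed its average. ∎

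### 3.4 Several Parameters and Smooth Distributions

Now let $\Theta=(0,1)^d$ and $D=\nabla L$. Fix $\theta\in\Theta$, and take $\eta$ so small that the closed ball of radius $\eta$ about $\theta$ lies in $\Theta$. Let $\mathcal C_1$ be the class of models satisfying Assumptions 1–3 with given constants. For an integer $\beta\ge2$, let $\mathcal C_\beta$ be the subclass in which $F$ is $C^\beta$ in $(\tau,x)$, with all partial derivatives of order $\beta$ bounded by $B$.

**Theorem 4.** *Let $\beta\ge1$ be an integer. Suppose that $B$ is large enough and $c$ is small enough, depending on $\alpha,\beta,d$ and $[a_1,a_2]$. Then*
$$
\inf_{\tilde q}\sup_{\mathcal C_\beta}E(\tilde q-q)^2\asymp
\begin{cases}\log n/n,&d=1,\\[2pt] n^{-2\beta/(2\beta+d-1)},&d\ge2.\end{cases}
$$
*For estimators that use only the pairs $(\theta_i,L_i)$, the worst-case error is at least of order $n^{-2\beta/(2\beta+d)}$.*

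*Proof.* **Upper bound.** Theorem 1 covers $d=1$. For $d\ge2$ we apply the same identity along rays. Take a compactly supported kernel, and put
$$
\rho=|\theta-\tau|,\qquad\omega=\frac{\theta-\tau}{\rho},\qquad T=\frac{x-L(\tau)}{\rho},
$$
$$
\psi(\tau,x)=\chi(\rho)\frac{T-\omega\cdot D(\tau)}{\rho}K(T)-\chi'(\rho)\mathcal K(T).
$$
Along a ray, $\psi=-\frac d{d\rho}[\chi(\rho)\mathcal K(T)]$. Let $\hat F^{(r)}(x)$ be the average over the runs of
$$
\xi(x)=\frac{\psi(\tau,x)\,1\{\rho>r\}}{|S^{d-1}|\,\rho^{d-1}p(\tau)},
$$
where $|S^{d-1}|$ is the area of the unit sphere. In polar coordinates, the proof of Lemma 1 gives
$$
E\hat F^{(r)}(x)=EF(\theta-r\Omega,\,x-rZ),\qquad E|\xi(x)|^k\le C+C\int_r^\eta\rho^{d-kd}\,d\rho
$$
for $2\le k\le2+\gamma$, where $\Omega$ is uniform on the sphere. That proof also shows that $F$ is Lipschitz.

Set $\hat F=\sum_{j=1}^\beta(-1)^{j-1}\binom\beta j\hat F^{(jr)}$ with $r=n^{-1/(2\beta+d-1)}$. Its bias is the expectation of a finite difference of $F$ of order $\beta$, and so is $O(r^\beta)$. Its variance is $O(r^{1-d}/n)=O(r^{2\beta})$. The last term in Rosenthal's inequality is at most
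$$
Cn^{-1-\gamma}r^{1-d-\gamma d}=Cr^{\beta(2+\gamma)}(nr^{d+1})^{-\gamma/2}\le Cr^{\beta(2+\gamma)}.
$$
Lemma 2 now applies with $\epsilon=Cr^\beta$.

**Lower bounds.** After a translation, assume that $0\in(a_1,a_2)$. Let $L^{(0)}(\tau)=X+(\tau-\theta)\cdot V$. Here $V$ is standard normal in $\mathbb R^d$, and $X$ is an independent normal variable with variance 1 and $\alpha$-quantile 0.

Let $U(\tau,y)$ be smooth, with $|\nabla U|\le1/2$ and with $U$ and its derivatives up to order $\beta$ bounded by 1. Define $L^{(1)}(\tau)$ as the solution $y$ of $y+U(\tau,y)=L^{(0)}(\tau)$. Then
$$
F^{(1)}(\tau,y)=F^{(0)}(\tau,y+U(\tau,y)),\qquad V=(1+U_y)D^{(1)}+\nabla_\tau U .
$$
In particular $|D^{(1)}|\le2|V|+1$. Both models therefore belong to $\mathcal C_\beta$ once $\sup|U|$ is small. The quantile $q^{(1)}$ solves $q^{(1)}+U(\theta,q^{(1)})=0$, so $|q^{(1)}|\ge\frac23|U(\theta,0)|$.

The joint densities of $(L,D)$ in the two models are related by
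$$
f^{(1)}(\tau,y,v)=(1+U_y)^{d+1}f^{(0)}\big(\tau,\ y+U,\ (1+U_y)v+\nabla_\tau U\big).
$$
The function $\sqrt{f^{(0)}}$ and its gradient in $(y,v)$ are bounded by $Ce^{-|v|^2/8}$. By the mean value theorem,
$$
\big|\sqrt{f^{(1)}}-\sqrt{f^{(0)}}\big|\le C(|U|+|\nabla U|)\,e^{-|v|^2/C}.
$$
For $U$ supported within distance $\eta$ of $(\theta,0)$, the squared Hellinger distance between the laws of one run is thus at most $C\iint(U^2+|\nabla U|^2)$. Whenever this distance is $O(1/n)$, Le Cam's two-point bound (Tsybakov 2009, Chapter 2) shows that the minimax error is at least a constant times $U(\theta,0)^2$. It remains to choose $U$.

For $d\ge2$, take $U=\kappa r^\beta\phi((\tau-\theta,y)/r)$. Here $\phi$ is a smooth bump with $\phi(0)=1$, the constant $\kappa$ is small, and $r=n^{-1/(2\beta+d-1)}$. The integral is $O(r^{2\beta+d-1})=O(1/n)$, and $U(\theta,0)=\kappa r^\beta$.

For $d=1$, let $R=|(\tau-\theta,y)|$, $r=\epsilon_n^{1/\beta}$ and $\Lambda=\log(\eta/r)\asymp\log n$. Take $U=\epsilon_nH(\log(\eta/R)/\Lambda)$, where $H$ is a fixed smooth step from 0 on $(-\infty,0]$ to 1 on $[1,\infty)$. Derivatives of orders $1,\dots,\beta$ are $O(\epsilon_nr^{-\beta}/\Lambda)=o(1)$. Since $|U|\le C\epsilon_n\Lambda^{-1}\log(\eta/R)$ on its support, the integral is $O(\epsilon_n^2/\Lambda)=O(1/n)$. Also $U(\theta,0)=\epsilon_n$.

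Finally, if the $D_i$ are not used, take $U=\kappa r^\beta\phi((\tau-\theta)/r)$, a function of $\tau$ alone, with $r=n^{-1/(2\beta+d)}$. The two outputs are normal with the same variance, which is at least 1, and their means differ by $U(\tau)$. The squared Hellinger distance is at most $C\int U^2=O(1/n)$, and $U(\theta)=\kappa r^\beta$. ∎

## 4 IMPLEMENTATION ISSUES

We return to a scalar parameter. Theorem 1 holds for any kernel and needs no bandwidth selection. Efficiency and confidence intervals require estimates of $\bar g_0$, $m$ and $s$.

### 4.1 Selection of $K$

Let $n_0=\lfloor n/\log n\rfloor$ and $\delta=n_0^{-1/4}$. Use $n_0$ runs and any kernel to compute a pilot estimate $\hat q^{\,0}$ from (4). From another $n_0$ runs, compute
$$
\hat g_j=\frac1{4n_0\delta^2}\sum_i\frac{D_i^j}{p(\theta_i)}\,1\{|\theta_i-\theta|\le\delta,\ |L_i-\hat q^{\,0}|\le\delta\},\qquad j=0,1,2.
$$
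These are the kernel sums of Liu and Hong (2007), with an added window in $\theta$. Put $\hat m=\hat g_1/\hat g_0$ and $\hat s^2=\hat g_2/\hat g_0-\hat m^2$. If $\hat s$ is zero or undefined, use $(\hat m,\hat s)=(0,1)$. Let $\hat q_n^*$ be the estimator (4) computed from the remaining runs, with the Cauchy kernel of location $\hat m$ and scale $\hat s$.

**Corollary 1.** *If Assumptions 1–4 hold and $s>0$, then $\hat g_j\to\bar g_j$ in probability and $\sqrt{n/\log n}\,(\hat q_n^*-q)\Rightarrow N(0,v^*)$.*

*Proof.* Condition on $\hat q^{\,0}$, which is consistent by Theorem 1. The mean of $\hat g_j$ is the average of $g_j$ over a square of side $2\delta$ centered at $(\theta,\hat q^{\,0})$. It tends to $\bar g_j$ in probability.

For i.i.d. centered $X_i$ and $1\le k\le2$, we have $E|\sum_{i\le N}X_i|^k\le2NE|X_1|^k$ (von Bahr and Esseen 1965). With $k=1+\gamma/2$, Assumption 2 then bounds the $k$-th centered absolute moment of $\hat g_j$ by $C(n_0\delta^2)^{-\gamma/2}$, which tends to zero.

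Hence every subsequence has a further subsequence along which $(\hat m,\hat s)\to(m,s)$ w.p.1, on a common probability space. Along it, apply Theorem 2 conditionally on the pilot runs, noting that $n-2n_0\sim n$. ∎

### 4.2 Constructing Confidence Intervals

Under the conditions of Corollary 1, the interval
$$
\hat q_n^*\pm z_{1-\zeta/2}\left(\frac{\hat s\,\log n}{4\pi\,p(\theta)\,\hat g_0\,n}\right)^{1/2}
$$
has asymptotic coverage $1-\zeta$, where $z_{1-\zeta/2}$ is the standard normal quantile. No undersmoothing is needed, because the bias is already negligible. However, the terms omitted from the variance are smaller than the leading term only by a logarithmic factor, so the interval may be inaccurate for moderate $n$.

### 4.3 Selection of the Design

Suppose that $s/\bar g_0$ is a continuous and positive function of $\theta$. By (1), a design density proportional to $s/\bar g_0$ makes $v^*$ constant in $\theta$. By the Cauchy–Schwarz inequality, a density proportional to $(s/\bar g_0)^{1/2}$ minimizes the integral of $v^*$.

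## 5 EXAMPLES

We evaluate (1) analytically for the two test problems of Liu and Hong (2007). We report no simulation experiments.

### 5.1 An Investment Problem

Let $L(\theta)=W+\theta X$, where $X$ is the return of one asset and $W$ is the return of the rest of the portfolio. Suppose that $(W,X)$ is normal with nonsingular covariance matrix $\Gamma$. Assumptions 1–4 hold for any bounded interval $[a_1,a_2]$ with $q$ in its interior.

Let $\sigma_L$ be the standard deviation of $L(\theta)$ and $\varphi$ the standard normal density. Then $\bar g_0=\varphi(z_\alpha)/\sigma_L$ and $s=\sqrt{\det\Gamma}/\sigma_L$, so
$$
v^*(\theta)=\frac{\sqrt{\det\Gamma}}{4\pi\,p(\theta)\,\varphi(z_\alpha)}.
$$
The uniform design therefore meets both criteria of Section 4.3.

### 5.2 A Reliability Problem

Let $L(\theta)=\min\{X_1/\theta,X_2,X_3\}$, where the $X_i$ are independent unit exponentials and $\theta\in(1/2,3/2)$. With $\lambda=\theta+2$, the output is exponential with rate $\lambda$. Given $L$, the derivative equals $-L/\theta$ with probability $\theta/\lambda$ and is zero otherwise.

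The paths have kinks and $(L,D)$ has no joint density, but Assumptions 1–4 hold for any bounded interval $[a_1,a_2]$ with $q$ in its interior. We find
$$
\bar g_0=\lambda(1-\alpha),\qquad m=-\frac q\lambda,\qquad s=\frac{q\sqrt{2/\theta}}{\lambda}.
$$
For $\alpha=0.9$, $\theta=1$ and the uniform design, the mean square error is asymptotic to $v^*\log n/n$ with $v^*\approx0.096$. For comparison, the sample quantile of $n$ runs made at $\theta=1$ has asymptotic variance $1/n$.

## 6 CONCLUSIONS

Under Assumptions 1–3, pathwise derivatives reduce the worst-case mean square error of estimating a quantile curve from at least order $n^{-2/3}$ to order $\log n/n$. Under Assumption 4 with $s>0$, the efficient kernel is a Cauchy density whose location is the quantile sensitivity and whose scale is the conditional standard deviation of the derivative. With several parameters, the derivatives remove one dimension from the classical rate.

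Our lower bounds concern independent runs with a design chosen in advance. We leave open what can be gained from common random numbers, sequential designs, or second pathwise derivatives.
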